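\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\ind}[1]{[\![ #1 ]\!]}

\title{Multi-label classification: do the generalization bounds\\ really need symmetrization?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-label classifier is often trained for one of Hamming Loss (HL), Subset Accuracy (SA) and Ranking Loss (RL), and then judged on all three. Wu and Zhu (2020) derive generalization bounds for the nine combinations from one base theorem on Lipschitz losses of kernel predictors. The existing proofs of that theorem have two stages: 1) symmetrization, which passes through a ghost sample to a Rademacher process; and 2) a vector-contraction or Gaussian comparison inequality, which removes the loss. We give a proof with one stage. Each centered loss term is replaced directly by a linear Gaussian term, using a comparison with a single hypothesis that does not depend on that data point. The proof takes less than a page, and the only theorem it quotes is McDiarmid's inequality. We recover the base theorem and all nine bounds, with constants no larger than the original ones.
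\end{abstract}

\section{Introduction}

In multi-label classification (MLC), an instance may carry any subset of $c$ labels. A prediction can be scored by its fraction of wrong labels (HL), by whether it is entirely right (SA), or by its fraction of misordered label pairs (RL). An algorithm usually targets one of these measures. For example, Binary Relevance \cite{boutell} targets HL and Rank-SVM \cite{elisseeff} targets RL. One therefore wants to know what training for one measure guarantees for another.

Several works address this question. \cite{dembczynski} compared the Bayes-optimal classifiers for HL and SA. Wu and Zhu \cite{wuzhu} gave finite-sample guarantees for kernel methods. They showed that the HL surrogate yields an HL bound free of $c$ and an SA bound of order $c$, while the SA surrogate yields order $\sqrt c$ for both. All their guarantees come from one base theorem \cite[Theorem 1]{wuzhu}, which was reused in \cite{wuli}. In the notation of Section \ref{sec:tech}, it says that for a $\mu$-Lipschitz loss with values in $[0,M]$, with probability at least $1-\delta$,
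\begin{equation}\label{eq:source}
R(f)\le \hat R_S(f)+2\sqrt2\,\mu\sqrt{\frac{c\Lambda^2r^2}{n}}+3M\sqrt{\frac{\log\frac2\delta}{2n}}\qquad\text{for all } f\in\F .
\end{equation}
Their proof quotes two results. One is the Rademacher generalization bound \cite{bartlett}, which rests on symmetrization and concentration. The other is Maurer's vector-contraction inequality \cite{maurer}, whose factor $\sqrt2$ is the sharp Khintchine constant \cite{szarek}. Gaussian variables allow one to avoid Khintchine's inequality, either within Maurer's argument or through Slepian's lemma \cite{bartlett,lei2015}. However, these routes still symmetrize first and compare afterwards.

This paper proves \eqref{eq:source} without the intermediate Rademacher process. We keep the idea of replacing one summand at a time, which comes from \cite{meir,maurer}, but apply it to the empirical process itself. Those works need the summand to carry a random sign, because the two signs supply the two hypotheses to which the Lipschitz condition is applied. We observe that the second hypothesis can be fixed in advance: if $U$ is the sum of the other terms, take a maximizer of $U+2R$. The centered loss of this hypothesis has mean zero, and no ghost sample or sign is needed. Table \ref{tab:main} lists the resulting bounds.

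\begin{table}[t]
\centering\small
\caption{The guarantees proved in this paper. Here $\Delta_1=O(\sqrt{1/n})$ and $\Delta_c=O(\sqrt{c/n})$ are defined in Eq.~\eqref{eq:delta}. In the last row, \cite{wuzhu} has the factors $c$ and $c^2$.}
\label{tab:main}
\medskip
\begin{tabular}{lccc}
\toprule
Algorithm & Hamming Loss & Subset Loss ($1-{}$SA) & Ranking Loss\\
\midrule
$\A^h$ & $\hat R^h_S+\Delta_1$ & $c(\hat R^h_S+\Delta_1)$ & $c(\hat R^h_S+\Delta_1)$\\[2pt]
$\A^s$ & $\hat R^s_S+\Delta_c$ & $\hat R^s_S+\Delta_c$ & $\hat R^s_S+\Delta_c$\\[2pt]
$\A^r$ & $\frac c4(\hat R^r_S+\Delta_c)$ & $\frac{c^2}4(\hat R^r_S+\Delta_c)$ & $\hat R^r_S+\Delta_c$\\
\bottomrule
\end{tabular}
\end{table}

We make three contributions: (1) a direct proof of the base theorem; (2) a short count of label pairs, which replaces the three-case analysis relating HL to RL in \cite{wuzhu}; and (3) a correction to the Lipschitz constant of the ranking surrogate in \cite{wuzhu}, with a proof that the bounds derived from it remain true.

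Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:tech} contains the whole proof of the base theorem. Sections \ref{sec:hs} and \ref{sec:hr} deduce the guarantees between measures. Section \ref{sec:disc} compares the proof with earlier ones, and Section \ref{sec:conc} concludes. Theorems 1--9 are numbered as in \cite{wuzhu}, and each implies its counterpart there.

\section{Preliminaries}\label{sec:prelim}

This section recalls the setting and measures of \cite{wuzhu}.

\textbf{Notations}. We write $\|\cdot\|$ for the Euclidean or Hilbert norm, $\ind{\cdot}$ for an indicator, and $[c]=\{1,\dots,c\}$. The function $\sgn$ acts coordinatewise, with value $+1$ on positive numbers and $-1$ elsewhere. As usual, suprema over hypotheses are taken to be measurable, which is automatic for a separable feature space.

\subsection{Problem setting}

Let $D$ be a distribution on $\mathcal X\times\mathcal Y$, where $\mathcal Y\subset\{-1,+1\}^c$. From a sample $S=\{(\bx_i,\by_i)\}_{i=1}^n$, the learner chooses a score function $f:\mathcal X\to\R^c$ and thresholds it to obtain a classifier, such as $\sgn\circ f$. A label vector $\by$ has relevant labels $Y^+=\{j:y_j=+1\}$ and irrelevant labels $Y^-=[c]\setminus Y^+$. In statements about RL, both sets are nonempty, as its definition requires.

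\subsection{Evaluation measures}

Fix a base loss $\ell$ with $\ell(s)\ge\ind{s\le0}$. For a prediction $\hat\by\in\{-1,+1\}^c$ and scores $\bu\in\R^c$, the measures and their surrogates are the following.

\noindent\textbf{Hamming Loss}:
\[
L_h^{0/1}(\hat\by,\by)=\frac1c\sum_{j=1}^c\ind{\hat y_j\ne y_j},\qquad L_h(\bu,\by)=\frac1c\sum_{j=1}^c\ell(y_ju_j).
\]
\textbf{Subset Loss}:
\[
L_s^{0/1}(\hat\by,\by)=\max_{j\in[c]}\,\ind{\hat y_j\ne y_j},\qquad L_s(\bu,\by)=\max_{j\in[c]}\ell(y_ju_j).
\]
\textbf{Ranking Loss}:
\[
L_r^{0/1}(\bu,\by)=\sum_{p\in Y^+}\sum_{q\in Y^-}\frac{\ind{u_p\le u_q}}{|Y^+||Y^-|},\qquad
L_r(\bu,\by)=\sum_{p\in Y^+}\sum_{q\in Y^-}\frac{\ell(u_p-u_q)}{|Y^+||Y^-|}.
\]
With $\hat\by=\sgn(\bu)$, a termwise comparison gives
\begin{equation}\label{eq:dom}
L_h^{0/1}\le L_h,\qquad L_s^{0/1}\le L_s,\qquad L_r^{0/1}\le L_r .
\end{equation}

\section{Generalization analysis techniques}\label{sec:tech}

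In this section, we state the assumptions, prove a replacement lemma, and deduce the base theorem. The expected and empirical risks for a loss $L$ are
\[
R(f)=\E_{(\bx,\by)\sim D}\,L(f(\bx),\by),\qquad \hat R_S(f)=\frac1n\sum_{i=1}^nL(f(\bx_i),\by_i).
\]
A superscript $h$, $s$ or $r$ names the loss, and $R_{0/1}$ is the expectation of the corresponding $0/1$ measure.

\begin{assumption}[The setting of \cite{wuzhu}]\label{as:1}\leavevmode
\begin{enumerate}[(1)]
\item A kernel $\kappa$ has feature map $\phi:\mathcal X\to\mathbb H$. The hypothesis set is $\F=\F_c$, where
\[
\F_k=\Big\{\bx\mapsto\big(\langle\bw_j,\phi(\bx)\rangle\big)_{j=1}^k\ :\ \sum_{j=1}^k\|\bw_j\|^2\le\Lambda^2\Big\}.
\]
\item The sample $S$ is i.i.d.\ from $D$, and $\kappa(\bx,\bx)=\|\phi(\bx)\|^2\le r^2$ on $\mathcal X$.
\item The function $\ell$ has Lipschitz constant $\rho$ and takes values in $[0,B]$.
\end{enumerate}
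\end{assumption}

Upper bounds on losses are used only at scores that the hypotheses attain, so the hinge loss is covered. Two of the bounds involve a threshold chosen by an oracle.

\begin{assumption}[The oracle threshold]\label{as:2}
For each $(\bx,\by)$, the classifier $t^*\circ f$ sorts the labels by decreasing score and predicts an initial segment to be relevant. The length of the segment, between $0$ and $c$, minimizes Hamming Loss.
\end{assumption}

The first lemma is needed only for applying the base theorem to the three surrogates.

\begin{lem}[Lipschitz constants of the surrogates; full proof in Appendix \ref{app:lip}]\label{lem:lip}
Under Assumption \ref{as:1}(3), the losses $L_h$, $L_s$ and $L_r$ take values in $[0,B]$. They are Lipschitz in the scores with constants $\rho/\sqrt c$, $\rho$ and $\rho\sqrt{c/(c-1)}$, respectively.
\end{lem}

The second lemma is the main step. Below, every $\sup$ is over $f\in\F_k$.

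\begin{lem}[Replacing one loss term]\label{lem:replace}
Let $L:\R^k\times\mathcal Y\to[0,M]$ be $\mu$-Lipschitz in its first argument. For independent $(\bx,\by)\sim D$ and $\bg\sim N(0,2\pi\mathbf I_k)$, put
\[
Z(f)=R(f)-L(f(\bx),\by),\qquad G(f)=\mu\langle\bg,f(\bx)\rangle .
\]
Then every fixed bounded function $U:\F_k\to\R$ satisfies
\[
\E\sup(U+Z)\le\E\sup(U+G).
\]
\end{lem}

\begin{proof}
Fix $\varepsilon>0$, and let $f^0$ maximize the nonrandom function $U+2R$ to within $2\varepsilon$. Thus $R(f)-R(f^0)\le\frac12\big(U(f^0)-U(f)\big)+\varepsilon$ for all $f$. For every $f$ and every $(\bx,\by)$,
\begin{align}
U(f)+Z(f)-Z(f^0)-\varepsilon
&\le\tfrac12\big(U(f)+U(f^0)\big)+\mu\|f(\bx)-f^0(\bx)\|\label{eq:a}\\
&=\tfrac12\,\E_{\bg}\big[U(f)+U(f^0)+|G(f)-G(f^0)|\big]\label{eq:b}\\
&\le\tfrac12\,\E_{\bg}\big[\sup(U+G)+\sup(U-G)\big]=\E_{\bg}\sup(U+G).\label{eq:c}
\end{align}
Line \eqref{eq:a} uses the choice of $f^0$ and the Lipschitz condition. Line \eqref{eq:b} uses $\E|\langle\bg,\bv\rangle|=2\|\bv\|$, the first absolute moment of $N(0,2\pi\|\bv\|^2)$. For \eqref{eq:c}, evaluate $U+G$ at whichever of $f,f^0$ has the larger $G$, evaluate $U-G$ at the other, and recall that $-\bg$ has the law of $\bg$.

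Now take the supremum over $f$ and average over $(\bx,\by)$. Since $f^0$ is fixed, $\E Z(f^0)=0$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

We quote one result, McDiarmid's inequality \cite{mcdiarmid}. Suppose a function $\Phi$ of $n$ independent variables changes by at most $b$ when any one of them is changed. Then, for $\delta\in(0,1)$, we have $\Phi\le\E\Phi+b\sqrt{\frac n2\log\frac1\delta}$ with probability at least $1-\delta$.

\begin{thm}[The base theorem]\label{thm:base}
Let $L:\R^k\times\mathcal Y\to[0,M]$ be $\mu$-Lipschitz in its first argument, and let parts (1) and (2) of Assumption \ref{as:1} hold. For $\delta\in(0,1)$, with probability at least $1-\delta$, every $f\in\F_k$ satisfies
\[
R(f)\le\hat R_S(f)+\sqrt{2\pi}\,\mu\sqrt{\frac{k\Lambda^2r^2}{n}}+M\sqrt{\frac{\log\frac1\delta}{2n}} .
\]
\end{thm}

\begin{proof}
Draw $\bg_1,\dots,\bg_n$ i.i.d.\ from $N(0,2\pi\mathbf I_k)$, independently of $S$. Define $Z_i$ and $G_i$ from the triple $(\bx_i,\by_i,\bg_i)$ as in Lemma \ref{lem:replace}. Note that $|Z_i|\le M$ and $|G_i|\le\mu\Lambda r\|\bg_i\|$. Let
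\[
\Phi=\sup(R-\hat R_S)=\frac1n\sup\sum_{i=1}^nZ_i .
\]
For $m=1,\dots,n$, condition on all triples except the $m$-th and apply Lemma \ref{lem:replace} with $U=\sum_{i<m}G_i+\sum_{i>m}Z_i$. Each application turns $Z_m$ into $G_m$ without lowering the expected supremum. Together with the Cauchy--Schwarz inequality, this gives
\begin{align*}
n\,\E\Phi\le\E\sup\sum_{i=1}^nG_i
&=\mu\,\E\sup\sum_{j=1}^k\Big\langle\bw_j,\sum_{i=1}^ng_{ij}\phi(\bx_i)\Big\rangle\\
&\le\mu\Lambda\bigg(\sum_{j=1}^k\E\Big\|\sum_{i=1}^ng_{ij}\phi(\bx_i)\Big\|^2\bigg)^{1/2}
\le\mu\Lambda r\sqrt{2\pi kn}.
\end{align*}
In the last step, the cross terms have mean zero and $\E g_{ij}^2=2\pi$. Changing one data point moves $\Phi$ by at most $M/n$, so McDiarmid's inequality finishes the proof.
\end{proof}

Since $2\pi<8$, the case $k=c$ implies \eqref{eq:source}.

Last, we recall the algorithms. For $a\in\{h,s,r\}$, the algorithm $\A^a$ minimizes $\hat R^a_S(f)+\lambda\sum_j\|\bw_j\|^2$. Its guarantees are stated uniformly over $\F$, as in \cite{wuzhu}. From now on, Assumption \ref{as:1} is in force, $\delta\in(0,1)$ is fixed, and
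\begin{equation}\label{eq:delta}
\Delta_k=\sqrt{2\pi}\,\rho\sqrt{\frac{k\Lambda^2r^2}{n}}+B\sqrt{\frac{\log\frac1\delta}{2n}} .
\end{equation}

\section{Learning guarantees between Hamming and Subset Loss}\label{sec:hs}

We first relate the two measures, and then treat $\A^h$ and $\A^s$ in turn. The relationship is well known \cite{dembczynski,wuzhu}.

\begin{lem}[Hamming versus Subset Loss]\label{lem:hs}
Every prediction $\hat\by$ satisfies
\[
L_h^{0/1}(\hat\by,\by)\le L_s^{0/1}(\hat\by,\by)\le cL_h^{0/1}(\hat\by,\by).
\]
\end{lem}
\begin{proof}
These are the mean, the maximum and the sum of the same $c$ indicators.
\end{proof}

\subsection{Learning guarantees of Algorithm $\A^h$}

\begin{thm}[Hamming surrogate, Hamming Loss bound]\label{thm:hh}
With probability at least $1-\delta$, every $f\in\F$ satisfies
\[
R^h_{0/1}(\sgn\circ f)\le\hat R^h_S(f)+\Delta_1 .
\]
\end{thm}
\begin{proof}
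By Lemma \ref{lem:lip}, Theorem \ref{thm:base} applies to $L_h$ with $k=c$, $\mu=\rho/\sqrt c$ and $M=B$. Then use \eqref{eq:dom}.
\end{proof}

\begin{thm}[Hamming surrogate, Subset Loss bound]\label{thm:hs}
With probability at least $1-\delta$, every $f\in\F$ satisfies
\[
R^s_{0/1}(\sgn\circ f)\le cR^h_{0/1}(\sgn\circ f)\le c\big(\hat R^h_S(f)+\Delta_1\big).
\]
\end{thm}
\begin{proof}
Take expectations in Lemma \ref{lem:hs} and apply Theorem \ref{thm:hh}.
\end{proof}

\subsection{Learning guarantees of Algorithm $\A^s$}

\begin{thm}[Subset surrogate, Subset and Hamming Loss bounds]\label{thm:ss}
With probability at least $1-\delta$, every $f\in\F$ satisfies
\[
R^h_{0/1}(\sgn\circ f)\le R^s_{0/1}(\sgn\circ f)\le\hat R^s_S(f)+\Delta_c .
\]
\end{thm}
\begin{proof}
By Lemma \ref{lem:lip}, Theorem \ref{thm:base} applies to $L_s$ with $k=c$, $\mu=\rho$ and $M=B$. Then use \eqref{eq:dom} and Lemma \ref{lem:hs}.
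\end{proof}

\subsection{Comparisons}

On HL, the error term is free of $c$ for $\A^h$ and of order $\sqrt c$ for $\A^s$. On Subset Loss, the orders are $c$ and $\sqrt c$. These are the rates that Wu and Zhu use to explain why $\A^h$ is competitive on SA when there are few labels.

\section{Learning guarantees between Hamming and Ranking Loss}\label{sec:hr}

Again we begin with the relationship between the measures, and then treat $\A^h$ and $\A^r$.

\begin{lem}[Hamming versus Ranking Loss; full proof in Appendix \ref{app:hr}]\label{lem:hr}
Every score vector $\bu$ satisfies
\begin{equation}\label{eq:rh}
L_r^{0/1}(\bu,\by)\le L_s^{0/1}(\sgn(\bu),\by)\le cL_h^{0/1}(\sgn(\bu),\by).
\end{equation}
Under Assumption \ref{as:2}, it also satisfies
\begin{equation}\label{eq:hr}
L_h^{0/1}(t^*(\bu),\by)\le\frac{|Y^+||Y^-|}{c}\,L_r^{0/1}(\bu,\by)\le\frac c4\,L_r^{0/1}(\bu,\by).
\end{equation}
\end{lem}

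\subsection{Learning guarantee of Algorithm $\A^h$}

\begin{thm}[Hamming surrogate, Ranking Loss bound]\label{thm:hr}
With probability at least $1-\delta$, every $f\in\F$ satisfies
\[
R^r_{0/1}(f)\le cR^h_{0/1}(\sgn\circ f)\le c\big(\hat R^h_S(f)+\Delta_1\big).
\]
\end{thm}
\begin{proof}
Take expectations in \eqref{eq:rh} and apply Theorem \ref{thm:hh}.
\end{proof}

\subsection{Learning guarantees of Algorithm $\A^r$}

Lemma 1 of \cite{wuzhu} gives $\rho$ as a Lipschitz constant for $L_r$, which is too small (see Appendix \ref{app:lip}). The extra factor $\sqrt{c/(c-1)}$ in our Lemma \ref{lem:lip} turns out to cost nothing.

\begin{thm}[Ranking surrogate, Ranking Loss bound]\label{thm:rr}
With probability at least $1-\delta$, every $f\in\F$ satisfies
\[
R^r_{0/1}(f)\le\hat R^r_S(f)+\Delta_c .
\]
\end{thm}
\begin{proof}(sketch; full proof in Appendix \ref{app:rr})
The loss $L_r$ depends only on score differences, so Theorem \ref{thm:base} applies with $k=c-1$. Then $\mu\sqrt k=\rho\sqrt c$.
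\end{proof}

\begin{thm}[Ranking surrogate, Hamming Loss bound]\label{thm:rh}
Under Assumption \ref{as:2}, with probability at least $1-\delta$, every $f\in\F$ satisfies
\[
R^h_{0/1}(t^*\circ f)\le\frac c4R^r_{0/1}(f)\le\frac c4\big(\hat R^r_S(f)+\Delta_c\big).
\]
\end{thm}
\begin{proof}
Take expectations in \eqref{eq:hr} and apply Theorem \ref{thm:rr}.
\end{proof}

The two remaining entries of Table \ref{tab:main} are proved in Appendix \ref{app:sr}.

\section{Discussions}\label{sec:disc}

The shortest earlier route to Theorem \ref{thm:base} that we know improves on the one in \cite{wuzhu} by using the Gaussian case of \cite[Theorem 3]{maurer}. We compare our proof with that route. Both end with the same norm computation and one use of McDiarmid's inequality. Both give the same constants, so we claim no novelty for the constants in Theorem \ref{thm:base}.

\textbf{Pros and cons of the earlier route:} Write $L_i(f)=L(f(\bx_i),\by_i)$. Let $L_i'$ be the losses on a ghost sample, and let $\sigma_i$ be random signs. The argument is
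\[
\E\sup\sum_iZ_i\le\E\sup\sum_i(L_i'-L_i)=\E\sup\sum_i\sigma_i(L_i'-L_i)\le2\,\E\sup\sum_i\sigma_iL_i\le\E\sup\sum_iG_i .
\]
Its last inequality alone requires either a one-term lemma with an induction \cite{maurer}, or a Gaussian comparison theorem \cite{bartlett,lei2015}. In return, the route also bounds the Rademacher complexity of the loss class, which is useful elsewhere.

\textbf{Pros and cons of our proof:} We go from the first expression in this chain directly to the last. Lemma \ref{lem:replace} is no longer than the one-term lemma \cite[Lemma 7]{maurer} behind the final inequality. Thus the three preceding steps, the ghost sample and the signs are removed without adding length elsewhere. On the other hand, we do not improve the dependence on $c$. For losses that are Lipschitz in the maximum norm, longer arguments replace $\sqrt c$ by logarithmic factors in $n$ and $c$ \cite{lei2019,wuledent}. Further contraction inequalities appear in \cite{foster,zhang}.

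\textbf{What is borrowed:} Replacing one summand under a supremum at a time is the method of Meir and Zhang \cite{meir}. Maurer \cite{maurer} extended it to vectors, and lines \eqref{eq:b}--\eqref{eq:c} are his two-point estimate. Comparing with a hypothesis that has not seen the current example is familiar from stability analysis \cite{bousquet}. The step we have not seen before is line \eqref{eq:a}. The maximizer of $U+2R$ absorbs the centering $R(f)-R(f^0)$, which the Lipschitz condition at $\bx$ does not control, and leaves exactly the average of $U$ that the two-point estimate needs.

\section{Conclusions}\label{sec:conc}

The base theorem of Wu and Zhu follows from a three-line replacement inequality, the Cauchy--Schwarz inequality and McDiarmid's inequality. Elementary comparisons between the measures then give all nine of their guarantees. The replacement step uses neither convexity of the loss nor linearity of the hypotheses, so it can also serve for other bounded classes of vector-valued predictors.

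\section*{Broader Impact}

This work simplifies the proofs of existing guarantees, which may make them easier to teach and to verify. It introduces no new algorithm or dataset.

\begin{thebibliography}{99}\small
\bibitem{bartlett} P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{JMLR}, 3:463--482, 2002.
\bibitem{boutell} M.~R. Boutell, J.~Luo, X.~Shen, and C.~M. Brown. Learning multi-label scene classification. \emph{Pattern Recognition}, 37(9):1757--1771, 2004.
\bibitem{bousquet} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2:499--526, 2002.
\bibitem{dembczynski} K.~Dembczy\'nski, W.~Waegeman, W.~Cheng, and E.~H\"ullermeier. On label dependence and loss minimization in multi-label classification. \emph{Machine Learning}, 88:5--45, 2012.
\bibitem{elisseeff} A.~Elisseeff and J.~Weston. A kernel method for multi-labelled classification. In \emph{NIPS}, 2001.
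\bibitem{foster} D.~J. Foster and A.~Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.
\bibitem{lei2015} Y.~Lei, \"U.~Dogan, A.~Binder, and M.~Kloft. Multi-class SVMs: from tighter data-dependent generalization bounds to novel algorithms. In \emph{NIPS}, 2015.
\bibitem{lei2019} Y.~Lei, \"U.~Dogan, D.-X. Zhou, and M.~Kloft. Data-dependent generalization bounds for multi-class classification. \emph{IEEE Transactions on Information Theory}, 65(5), 2019. arXiv:1706.09814.
\bibitem{maurer} A.~Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{ALT}, 2016. Statements are numbered as in arXiv:1605.00251.
\bibitem{mcdiarmid} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.
\bibitem{meir} R.~Meir and T.~Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{JMLR}, 4:839--860, 2003.
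\bibitem{szarek} S.~J. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Mathematica}, 58:197--208, 1976.
\bibitem{wuli} G.~Wu, C.~Li, K.~Xu, and J.~Zhu. Rethinking and reweighting the univariate losses for multi-label ranking: consistency and generalization. In \emph{NeurIPS}, 2021. arXiv:2105.05026.
\bibitem{wuzhu} G.~Wu and J.~Zhu. Multi-label classification: do Hamming loss and subset accuracy really conflict with each other? In \emph{NeurIPS}, 2020. arXiv:2011.07805.
\bibitem{wuledent} L.~Wu, A.~Ledent, Y.~Lei, and M.~Kloft. Fine-grained generalization analysis of vector-valued learning. In \emph{AAAI}, 2021. arXiv:2104.14173.
\bibitem{zhang} Y.-F. Zhang and M.-L. Zhang. Generalization analysis for multi-label learning. In \emph{ICML}, 2024.
\end{thebibliography}

\appendix

\section{Lipschitz constants of the surrogates}\label{app:lip}

\begin{proof}[Proof of Lemma \ref{lem:lip}]
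Each surrogate is an average or a maximum of values of $\ell$, so it lies in $[0,B]$. Put $\bd=\bu-\bv$. As in \cite{wuzhu},
\begin{align*}
|L_h(\bu,\by)-L_h(\bv,\by)|&\le\frac\rho c\sum_j|d_j|\le\frac{\rho}{\sqrt c}\|\bd\|,\\
|L_s(\bu,\by)-L_s(\bv,\by)|&\le\rho\max_j|d_j|\le\rho\|\bd\| .
\end{align*}
For $L_r$, we have $|Y^+||Y^-|\ge c-1$ and $\sum_{i<j}(d_i-d_j)^2=c\|\bd\|^2-(\sum_jd_j)^2\le c\|\bd\|^2$. By Cauchy--Schwarz,
\[
|L_r(\bu,\by)-L_r(\bv,\by)|^2\le\frac{\rho^2}{|Y^+||Y^-|}\sum_{p\in Y^+}\sum_{q\in Y^-}(d_p-d_q)^2\le\frac{\rho^2c}{c-1}\|\bd\|^2 .\qedhere
\]
\end{proof}

To see that the constant $\rho$ fails for $L_r$, take $c=2$, $\by=(+1,-1)$ and the hinge loss, for which $\rho=1$. The scores $(0,0)$ and $(\frac12,-\frac12)$ have losses $1$ and $0$, but their distance is $1/\sqrt2$.

\section{Learning guarantees between Hamming and Ranking Loss}

\subsection{The relationship between the two measures}\label{app:hr}

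\begin{proof}[Proof of Lemma \ref{lem:hr}]
If $\sgn(\bu)=\by$, then $u_p>0\ge u_q$ for all $p\in Y^+$ and $q\in Y^-$, so $L_r^{0/1}=0$. Otherwise $L_r^{0/1}\le1=L_s^{0/1}$. With Lemma \ref{lem:hs}, this proves \eqref{eq:rh}.

For \eqref{eq:hr}, let $p$ be a relevant label of lowest score, and predict the initial segment $\{j:u_j\ge u_p\}$. The errors are exactly the labels $q\in Y^-$ with $u_q\ge u_p$, and each gives a different misordered pair $(p,q)$. The oracle makes no more errors than this prediction. Hence
\[
cL_h^{0/1}(t^*(\bu),\by)\le|Y^+||Y^-|\,L_r^{0/1}(\bu,\by)\le\frac{c^2}{4}L_r^{0/1}(\bu,\by).\qedhere
\]
\end{proof}

\subsection{Learning guarantee of Algorithm $\A^r$ for Ranking Loss}\label{app:rr}

\begin{proof}[Proof of Theorem \ref{thm:rr}]
Let $\bQ\in\R^{c\times(c-1)}$ have orthonormal columns perpendicular to the all-ones vector $\mathbf 1$, so that $\bQ\bQ^\top=\mathbf I_c-\frac1c\mathbf 1\mathbf 1^\top$. Define $\tilde L(\bv,\by)=L_r(\bQ\bv,\by)$ for $\bv\in\R^{c-1}$. By Lemma \ref{lem:lip}, this loss takes values in $[0,B]$ and is $\rho\sqrt{c/(c-1)}$-Lipschitz. Adding a multiple of $\mathbf 1$ to the scores leaves $L_r$ unchanged, so
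\[
L_r(f(\bx),\by)=\tilde L(\bQ^\top f(\bx),\by).
\]
If $f\in\F_c$ has weights $\bw_j$, then $\bQ^\top f\in\F_{c-1}$, because
\[
\sum_{a=1}^{c-1}\Big\|\sum_{j=1}^cQ_{ja}\bw_j\Big\|^2=\sum_{j=1}^c\|\bw_j\|^2-\frac1c\Big\|\sum_{j=1}^c\bw_j\Big\|^2\le\Lambda^2 .
\]
Apply Theorem \ref{thm:base} to $\tilde L$ with $k=c-1$. With probability at least $1-\delta$, it gives $R^r(f)\le\hat R^r_S(f)+\Delta_c$ for all $f\in\F$. Now use \eqref{eq:dom}.
\end{proof}

\section{Learning guarantees between Subset and Ranking Loss}\label{app:sr}

\begin{thm}[Subset surrogate, Ranking Loss bound]
With probability at least $1-\delta$, every $f\in\F$ satisfies
\[
R^r_{0/1}(f)\le R^s_{0/1}(\sgn\circ f)\le\hat R^s_S(f)+\Delta_c .
\]
\end{thm}
\begin{proof}
Take expectations in \eqref{eq:rh} and apply Theorem \ref{thm:ss}.
\end{proof}

\begin{thm}[Ranking surrogate, Subset Loss bound]
Under Assumption \ref{as:2}, with probability at least $1-\delta$, every $f\in\F$ satisfies
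\[
R^s_{0/1}(t^*\circ f)\le\frac{c^2}4R^r_{0/1}(f)\le\frac{c^2}4\big(\hat R^r_S(f)+\Delta_c\big).
\]
\end{thm}
\begin{proof}
Lemma \ref{lem:hs} gives $R^s_{0/1}(t^*\circ f)\le cR^h_{0/1}(t^*\circ f)$. Now apply Theorem \ref{thm:rh}.
\end{proof}

\end{document}
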